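# Query-Optimal Truthful Mechanisms for Fresh Data Acquisition with Regular Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination that buys fresh data from strategic sources must compute their payments, and a truthful payment is an integral over costs that the source did not report. The quantized mechanism of Zhang, Arafa, Wei, and Berry comes within $O(1/N)$ of the optimal overall cost using $N$ evaluations of the sources' priors. We determine the best possible order of this loss. We consider a fixed number of rate-limited sources with independent regular priors on a bounded interval, and age-of-information costs satisfying a curvature condition that covers all positive powers. Mechanisms must be exactly truthful in dominant strategies, for every value of any random seed. With $N$ evaluations of the priors' distribution functions and densities, the smallest worst-case loss of a deterministic mechanism is $\Theta(N^{-4})$ for one source and $\Theta(N^{-5})$ for two or more. For randomized mechanisms it is $\Theta(N^{-5})$ in both cases. The constants do not depend on the priors. The gain requires choosing the evaluations after seeing the reports: otherwise the worst-case loss is $\Omega(N^{-2})$.

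## I. Introduction

Monitoring and crowd-sensing platforms depend on recent data, whose staleness is commonly measured by the *age of information* (AoI) [2]. The sources of such data bear sampling costs that only they know. Zhang, Arafa, Wei, and Berry [1] used Myerson's method [3] to find the truthful mechanism that minimizes a destination's AoI cost plus its payments.

They also pointed out a computational obstacle. Since the AoI cost is nonlinear in the update rate, the optimal payment is the integral of a rate function that has to be found point by point. An approximate integral will not do, because a source can exploit the numerical error. Their remedy is to quantize the reports. This preserves truthfulness and loses $O(L_\phi/N)$ with $N$ evaluations, where $L_\phi$ is a Lipschitz constant of the virtual costs. It leaves the following question.

**Question 1.** *How close to optimal can an exactly truthful mechanism be, if it may evaluate the priors at only $N$ points?*

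### A. Challenges and Solution Approach

Quantization computes a whole menu of rates and payments, although only one entry is used. We would like to define a much larger menu and compute only the entry that a report selects. The difficulty is that different reports then lead to different evaluations, and no run of the mechanism sees the whole menu.

**Question 2.** *How can such separate computations agree exactly with one monotone rate rule and its integral?*

We reverse the usual order of design. The mechanism first commits to approximate integrals of the optimal rate over long intervals. It then refines the rate near the report, using affine contractions that preserve both monotonicity and all earlier commitments. The numerical error thus moves from the payment into the update rate, where its cost is quadratic.

For independent regular priors and AoI costs satisfying Assumption 1 below, our contributions are as follows.

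- *Locally Refined Mechanism Design.* For one source, we obtain loss $O(N^{-4})$ deterministically and $O(N^{-5})$ with a random seed, which may be public. The constants are uniform over the priors.
- *Multi-Source Design.* For any fixed number of sources larger than one, we obtain loss $O(N^{-5})$ deterministically.
- *Matching Lower Bounds.* None of these orders can be improved. Mechanisms whose evaluations ignore the reports, including quantization on any precomputed grid, lose $\Omega(N^{-2})$ in the worst case.

We also show that regularity cannot be dropped.

Section II reviews related work and Section III gives the model. Sections IV and V construct the mechanisms, and Section VI gives the lower bounds. Section VII considers general virtual costs. Section VIII compares the guarantees and Section IX concludes. Proofs are in the appendices.

## II. Related Work

**Quantized Mechanisms:** The closest work is [1]. In related screening and auction models, $K$ menu entries or messages are known to give a loss of order $K^{-2}$ [4], [5], [6]. Those results restrict the size of the menu. We restrict the work needed to compute one entry.

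**Queries to the Prior:** Chen, Li, Li, and Lu [7] study auctions that query the priors non-adaptively before bidding starts. Paes Leme, Sivan, Teng, and Worah [8] learn a regular distribution to Lévy distance $\epsilon$ with $\tilde O(\epsilon^{-1/2})$ queries. They split the support into intervals of comparable density, an idea we use in Lemma 2. In neither work do the queries depend on the bids.

**Payment Computation:** Unbiased estimates of payments give truthfulness in expectation at very little cost [9], [10]. We require truthfulness for every seed. Answering separate inputs consistently with one global rule is the theme of local computation mechanisms [11] and of monotonicity repair [12]. Here the integral of the rule must be consistent as well. Using other agents' bids in place of random coins appears in [13].

**Numerical Integration:** The orders $N^{-2}$ and $N^{-5/2}$ are the classical deterministic and randomized errors for integrating convex functions (see [14]). Our losses are their squares. We borrow adaptive bisection from Birman and Solomyak [15], and stratified control variates and the bump-function lower bound from Bakhvalov [16]. The main new step turns such estimates into an exactly truthful mechanism with no loss in order.

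## III. System Model and Problem Formulation

### A. System Model

We follow [1]. There are $I$ sources. Source $i$ has a private cost $c_i\in\mathcal C=[\underline c,\bar c]$ per update, where $\underline c\ge0$. We scale money so that $\bar c-\underline c=1$. The costs are independent, with CDFs $\Gamma_i$ and densities $\gamma_i:\mathcal C\to(0,\infty)$, which need not be bounded or continuous. A prior is *regular* if its virtual cost $\phi_i(c)=c+\Gamma_i(c)/\gamma_i(c)$ is non-decreasing. We repeatedly use the identity
$$\int_a^b\phi_i\,d\Gamma_i=b\Gamma_i(b)-a\Gamma_i(a).\tag{1}$$

A mechanism maps reports to update rates $f_i\in[0,f_{i,\max}]$ and payment rates $h_i$. The caps $f_{i,\max}$ are positive and finite, with sum $\bar f$. Let $g$ be the AoI cost function and $G(x)=\int_0^xg$. Equally spaced updates are optimal [1, Lemma 1], so an aggregate rate $y$ has time-average AoI cost $A(y)=yG(1/y)$. This function is convex, and $A(0)$ is defined as its limit. The destination's overall cost is
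$$J=\mathbb E\Big[A\Big(\sum_if_i\Big)+\sum_ih_i\Big].$$
We assume the following throughout.

**Assumption 1.** *The function $g$ is non-negative and continuous on $[0,\infty)$. On $(0,\infty)$ it is twice continuously differentiable, $g'>0$, and*
$$-2<\inf_x\frac{xg''(x)}{g'(x)}\le\sup_x\frac{xg''(x)}{g'(x)}<\infty.$$

Examples are $x^\alpha$ for any $\alpha>0$, finite positive combinations of such powers, and $\log(1+x)$.

### B. Truthfulness

Let $P_i(\mathbf c)=h_i(\mathbf c)-c_if_i(\mathbf c)$. A mechanism is *truthful* if, whatever the others report, each source maximizes its payoff by reporting its cost, and this payoff is non-negative. The optimal and quantized mechanisms of [1] have this property. By [3], it holds if and only if each $f_i$ is non-increasing in $c_i$ and
$$P_i(\mathbf c)=P_i(\bar c,\mathbf c_{-i})+\int_{c_i}^{\bar c}f_i(z,\mathbf c_{-i})\,dz,\qquad P_i(\bar c,\mathbf c_{-i})\ge0.\tag{2}$$
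In that case
$$J=\mathbb E\Big[A\Big(\sum_if_i\Big)+\sum_i\phi_if_i+\sum_iP_i(\bar c,\mathbf c_{-i})\Big].\tag{3}$$
Let $\zeta(\mathbf w)$ be the minimum of $A(\sum_if_i)+\sum_iw_if_i$ over feasible rates. For regular priors, the optimal overall cost is $J^*=\mathbb E\,\zeta(\phi_1,\dots,\phi_I)$, even under Bayesian incentive constraints [1, Sec. V]. We call $J-J^*$ the *loss*.

### C. Problem Formulation

A *query* $(i,z)$ returns $\Gamma_i(z)$ and $\gamma_i(z)$. These are the values needed to evaluate a virtual cost at one point. We measure overhead by the number of queries and treat real arithmetic as exact.

**Definition 1 ($N$-Query Mechanism).** *An $N$-query mechanism is a measurable algorithm that receives the reports and a random seed, makes at most $N$ queries, and outputs all rates and payments. For every profile of regular priors and every seed, the resulting map from reports to outcomes must be truthful. It is **deterministic** if it uses no seed. It is **tabulated** if its queries depend only on the seed and on earlier answers.*

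We minimize the supremum of the expected loss over all profiles of regular priors. The letter $C$ and the symbols $O,\Omega,\Theta$ refer to positive constants that may depend on $g$, $\underline c$, $I$, and the caps. They never depend on $N$ or on the priors.

### D. The Demand Function

At price $w$ per update, the best unconstrained rate is $D(w)=1/x$, where $xg(x)-G(x)=w$. Let $w_0$ satisfy $D(w_0)=\bar f$. Rates above $\bar f$ are infeasible, so we redefine $D$ on $[0,w_0]$ as its tangent line at $w_0$. Let $W=D^{-1}$ and
$$\Lambda(y,w)=\int_{D(w)}^y\big(w-W(t)\big)\,dt.$$
Since $A'=-W$ on $(0,\bar f]$, this measures the excess cost of rate $y$ at price $w$.

**Lemma 1.** *$D$ is positive and continuously differentiable, with $D'<0$. It is $C^2$ on $(w_0,\infty)$. For some $\nu>0$,*
$$D(w)+(1+w)|D'(w)|\le C(1+w)^{-\nu},\qquad\Big|\log\frac{D'(w)}{D'(w')}\Big|\le C\Big|\log\frac w{w'}\Big|.\tag{4}$$
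*Moreover, $\Lambda$ is convex in $w$, $\partial_y^2\Lambda=1/|D'(W(y))|$, and $\Lambda(y,w)\ge(y-D(w))^2/C$.*

The proof is in Appendix A.

## IV. Single-Source Mechanism Design

In this section we fix one regular prior and drop the index $i$. Our target is the non-increasing function $F=D\circ\phi$.

Fix $N\ge2$, and put $L=\lceil6\log_2N\rceil$ and $\delta=2^{-L}$. The *dyadic intervals of depth $j$* arise from bisecting $\mathcal C$ $j$ times, and those of depth $L$ are *cells*. When defining step functions, we assign a shared endpoint to the interval on its right.

For an interval $K$, let $\bar\phi_K$ be the $\Gamma$-average of $\phi$ on $K$. By (1), it costs two queries. Let $\bar\phi(c)$ be this average over the cell containing $c$.

### A. Partition of the Cost Interval

Put $r=\Gamma/\gamma$ and $s=\Gamma^2/\gamma$. By (1),
$$s(c)=\int_{\underline c}^c\big(\phi(c)-\phi(z)\big)\,d\Gamma(z),$$
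so $s$ is non-decreasing. Hence
$$\eta([a,b])=\log\frac{\Gamma(b)^2s(b)}{\Gamma(a)^2s(a)}$$
is non-negative and additive over adjacent intervals. It is infinite when $a=\underline c$.

Call $[a,b]$ *tame* if $\eta([a,b])\le1$. Call it *negligible* if $\Gamma(b)\le\delta$ or $F(a)\le\delta$. Starting from $\mathcal C$, bisect until each interval is tame, negligible, or a cell. We call the resulting intervals *pieces*. A tame piece $R=[a,b]$ has weight $\omega_R=s(a)|D'(\phi(a))|$.

**Lemma 2.** *(i) Let $K=[a,b]$ be tame. Then $\gamma$ varies by a factor of at most $e^{\eta(K)}$ on $K$, and $\phi(b)-\phi(a)\le4\eta(K)r(a)$. Also, $|D'|$ varies by a factor of at most $e^{C\eta(K)}$ on $[\phi(a),\phi(b)]$.*

*(ii) There are $O(L^2)$ pieces. The tame ones satisfy $\omega_R\le C$ and $\sum_R(|R|\omega_R)^{1/6}\le C$.*

The proof is in Appendix B. This lemma takes the place of a Lipschitz assumption on the prior.

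### B. Estimating Average Rates

For $Q=[a,b]$, let $F_Q=|Q|^{-1}\int_QF(z)\,dz$, and put
$$u_Q=F(a),\quad l_Q=F(b),\quad V_Q=u_Q-l_Q,\quad d_Q=\min\{u_Q-F_Q,\;F_Q-l_Q\}.$$

**Lemma 3.** *Let $Q$ be tame, $n\ge1$, and $p\in\{4,5\}$. With $O(n)$ queries one can compute $m_Q\in[l_Q,u_Q]$ such that*
$$\mathbb E(m_Q-F_Q)^2\le Cn^{-p}\,V_Q\,d_Q.\tag{5}$$
*For $p=4$ the computation is deterministic. For $p=5$ its seed is a sequence of independent uniform variables.*

The proof is in Appendix C. The factor $d_Q$ matters. When $F_Q$ is near an end of the range of $F$, monotonicity leaves little room to absorb an error. By (5), the error is then correspondingly small.

### C. The Locally Refined Rule

Let $R$ be a tame piece. For each dyadic $Q\subseteq R$ with $|Q|\ge\delta$, define $m_Q$ by Lemma 3, using one common seed and the budget
$$n_Q=1+N(|Q|\omega_R)^{1/6}.$$
A run of the mechanism will compute only a few of these numbers.

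If $|Q|>\delta$, let $m'_Q\in[l_Q,u_Q]$ be the average of the estimates for the two halves of $Q$. It generally differs from $m_Q$. Let $S_Q$ be the affine map that sends $m'_Q$ to $m_Q$, and that fixes $u_Q$ if $m_Q>m'_Q$ and $l_Q$ if $m_Q<m'_Q$. If $m_Q=m'_Q$, let $S_Q$ be the identity. In every case $S_Q$ has slope in $[0,1]$ and maps $[l_Q,u_Q]$ into itself.

**Definition 2 (Locally Refined Rule).** *Let $c$ lie in the piece $R$. If $R$ is tame, let $R=Q_0\supset\dots\supset Q_k$ be the dyadic intervals containing $c$, ending with its cell, and set*
$$\hat F(c)=S_{Q_0}\circ\dots\circ S_{Q_{k-1}}(m_{Q_k}).$$
*If $R$ is not tame, set $\hat F(c)=D(\bar\phi_R)$ when $R$ is a cell, and $\hat F(c)=u_R$ otherwise.*

**Theorem 1.** *For every regular prior and $p\in\{4,5\}$, the following hold.*

1. *For every seed, $\hat F$ is non-increasing, is constant on cells, and takes values in $(0,D(0)]$.*
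2. *Suppose that, for each $j\le L$, the points of a finite set lie in at most $M(j+1)$ dyadic intervals of depth $j$. Then $\hat F(c)$ and $\int_c^{\bar c}\hat F$ can be computed exactly at all these points with $O(MN)$ queries.*
3. *$\mathbb E\int\Lambda(\hat F,\bar\phi)\,d\Gamma\le CN^{-p}$.*

The proof is in Appendix D. Thus $\hat F$ is defined on at least $N^6$ cells, yet any one value and its exact integral cost $O(N)$ queries. The single-source mechanism uses the rate $\min\{f_{\max},\hat F\}$ and the smallest payment allowed by (2). It is the case $I=1$ of the next construction.

## V. Multi-Source Mechanism Design

With several sources, we use the cell averages $\bar\phi_i$ to rank the sources and the rules $\hat F_i$ to set their rates.

**Definition 3 (Locally Refined Mechanism).** *Rank the sources by increasing $\bar\phi_i(c_i)$, breaking ties by index. Let $B_i(\mathbf c)$ be the sum of the caps of the sources ranked before $i$. Set*
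$$f_i(\mathbf c)=\big[\hat F_i(c_i)-B_i(\mathbf c)\big]_0^{f_{i,\max}},\qquad h_i(\mathbf c)=c_if_i(\mathbf c)+\int_{c_i}^{\bar c}f_i(z,\mathbf c_{-i})\,dz,$$
*where $[\cdot]_0^b$ is projection onto $[0,b]$.*

For $p=5$ each rule needs a seed. When $I\ge2$, we can take the seed of source $i$ from the number $\Gamma_{i+1}(c_{i+1})$, with indices modulo $I$. This number is uniform and independent of $c_i$. Splitting its binary digits into disjoint infinite subsequences gives independent uniform variables. The resulting mechanism is deterministic, and no source can influence its own seed.

**Theorem 2.** *For all regular priors, the locally refined mechanism is truthful for every seed, uses $O(I^2N)$ queries, and satisfies*
$$J-J^*\le C\,I\,N^{-p}.$$
*This holds for $p=4$, for $p=5$ with an external seed, and for $p=5$ and $I\ge2$ with seeds taken from the reports. Here the constants depend only on $g$, $\underline c$, and $\bar f$.*

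The proof is in Appendix E. It uses the convexity of $A$ to bound the joint loss by a sum of single-source losses.

## VI. Optimality of the Tradeoff

We next show that no other design achieves a better order.

**Theorem 3.** *Over regular priors, the worst-case loss of an $N$-query mechanism is*

1. *$\Omega(N^{-5})$ in all cases;*
2. *$\Omega(N^{-4})$ if it is deterministic and $I=1$;*
3. *$\Omega(N^{-2})$ if it is tabulated.*

The proof is in Appendix F. By (2), two runs of a truthful mechanism reveal the exact integral of its rate rule between the two reports. A mechanism with loss $\epsilon$ therefore integrates the optimal rule to accuracy $O(\sqrt\epsilon)$. The hard priors are smooth and have uniformly Lipschitz virtual costs, so they lie in the class treated in [1].

Theorems 2 and 3 together answer Question 1.

**Corollary 1.** *Fix $g$ satisfying Assumption 1, the cost interval, $I$, and the caps. Over regular priors, the smallest worst-case loss of a deterministic $N$-query mechanism is $\Theta(N^{-4})$ if $I=1$ and $\Theta(N^{-5})$ if $I\ge2$. With a random seed, it is $\Theta(N^{-5})$ for every $I$.*

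## VII. General Virtual Cost Functions

When $\phi$ is not monotone, ironing spreads the effect of a narrow feature of the prior over a long interval. The mechanism must then locate that feature. This is hard even if we require only *truthfulness in expectation*, meaning that the rates and payments averaged over the seed are truthful.

**Proposition 1.** *Let $I=1$ and allow all priors with positive piecewise smooth densities. Every mechanism that makes at most $N$ queries and is truthful in expectation for these priors has worst-case loss $\Omega(N^{-2})$, relative to the optimal truthful mechanism.*

The proof is in Appendix G. We do not prove a matching upper bound for this class.

## VIII. Performance Comparison

The table lists the guarantees for regular priors.

| Mechanisms | Loss with $N$ queries | Queries for loss $\epsilon$ |
|---|---|---|
| Quantized mechanism of [1] | $O(L_\phi/N)$ | $O(L_\phi/\epsilon)$ |
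| Any tabulated mechanism | $\Omega(N^{-2})$ | $\Omega(\epsilon^{-1/2})$ |
| Best deterministic, $I=1$ | $\Theta(N^{-4})$ | $\Theta(\epsilon^{-1/4})$ |
| Best deterministic, $I\ge2$ | $\Theta(N^{-5})$ | $\Theta(\epsilon^{-1/5})$ |
| Best randomized, truthful for every seed | $\Theta(N^{-5})$ | $\Theta(\epsilon^{-1/5})$ |
| Truthful only in expectation | $0$ for $N\ge2I$ | at most $2I$ |

The last row is the known device of [9]. One uses the optimal rates $f_i^*$, draws $z_i$ uniformly from $[c_i,\bar c]$, and pays $c_if_i^*(\mathbf c)+(\bar c-c_i)f_i^*(z_i,\mathbf c_{-i})$. A source that knows the seed can in general manipulate this payment.

For the truncated exponential prior studied in [1], $L_\phi=1+e^{30}$. Our bounds contain no such factor. The comparison concerns worst-case orders, and we have not optimized the constants.

## IX. Conclusions

For regular priors and AoI costs satisfying Assumption 1, we have found the optimal order of the tradeoff between loss and queries in exactly truthful fresh data acquisition. The optimal mechanisms commit to integrals first and refine the rates only where the reports require it.

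Two questions remain open. One is whether loss $O(N^{-2})$ is attainable without regularity. The other is the optimal dependence on the number of sources.

## Appendix A: Proof of Lemma 1

Let $w(x)=xg(x)-G(x)=\int_0^xtg'(t)\,dt$. By Assumption 1, $2+xg''/g'$ lies in some interval $[k_1,k_2]\subset(0,\infty)$. This quantity is the derivative of $\log(x^2g')$ with respect to $\log x$, so $x^2g'\to0$ as $x\to0$. Integrating $(x^2g')'=(2+xg''/g')\,xg'$ gives
$$\frac{d\log w}{d\log x}=\frac{x^2g'}{w}\in[k_1,k_2].$$
Thus $w$ is a $C^2$ bijection of $(0,\infty)$ with positive derivative. For $w\ge w_0$ we get $-wD'/D\in[1/k_2,1/k_1]$, which proves the first bound in (4) with $\nu=1/k_2$.

Next, $|D'|=1/(x^3g')$. Its logarithm has a bounded derivative with respect to $\log x$, and hence with respect to $\log w$. This proves the second bound. The tangent extension preserves both bounds.

Finally, $\partial_w\Lambda=y-D(w)$ is increasing in $w$, and $\partial_y\Lambda=w-W(y)$. The remaining claims follow because $|D'|$ is bounded. ∎

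## Appendix B: Proof of Lemma 2

(i) Both $\gamma=\Gamma^2/s$ and $r=s/\Gamma$ vary by a factor of at most $e^\eta$ on $K$, where $\eta=\eta(K)\le1$. Hence
$$b-a=\int_a^br\,d\log\Gamma\le\tfrac e2\,\eta\,r(a),\qquad r(b)-r(a)\le(e-1)\,\eta\,r(a).$$
Adding gives $\phi(b)-\phi(a)\le4\eta r(a)$. Since $r(a)\le\phi(a)$, we have $\log(\phi(b)/\phi(a))\le4\eta$. Now apply (4).

(ii) Consider the intervals that are bisected at one fixed depth. Each has $\eta>1$ and length greater than $\delta$, and none is negligible. Suppose there are at least four. Let $x$ be the right end of the first and $x'$ the left end of the last. All but three of them lie in $[x+\delta,x']$.

We have $\Gamma(x)>\delta$. Since $(1/\Gamma)'=-1/s$ almost everywhere,
$$\frac{\delta}{s(x+\delta)}\le\int_x^{x+\delta}\frac{dz}{s(z)}\le\frac1{\Gamma(x)}<\frac1\delta.$$
So $s(x+\delta)>\delta^2$. Also, $F(x')>\delta$ and (4) give $s(x')\le\phi(x')\le(C/\delta)^{1/\nu}$. Therefore $\eta([x+\delta,x'])=O(L)$. Thus $O(L)$ intervals are bisected at each depth, and there are $O(L^2)$ pieces.

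For the weights, (4) and $s\le r\le\phi$ give
$$s|D'(\phi)|\le C\,\Gamma r(1+r)^{-1-\nu}\le C\min\{\Gamma,\;s,\;s^{-\nu}\}.$$
In particular $\omega_R\le C$. Moreover, for $k\ge0$, any two points $x<x'$ at which $s|D'(\phi)|\ge2^{-k}$ satisfy $\eta([x,x'])\le C(k+1)$.

Consider the tame pieces of depth $j$ with $\omega_R\ge2^{-k}$. Their distinct parents do not overlap and have $\eta>1$. All but the first and last parent lie between two points of the kind just described. So there are $O(k+1)$ such pieces, and
$$\sum_R(|R|\omega_R)^{1/6}\le C\sum_{j,k\ge0}(k+1)2^{-(j+k)/6}\le C.\qquad∎$$

## Appendix C: Proof of Lemma 3

Write $u,l,V$ for $u_Q,l_Q,V_Q$. If $V=0$, take $m_Q=u$. Assume now that $V>0$.

*Subdivision.* The function
$$\chi=\big(\sqrt{u-F}-\sqrt{F-l}\,\big)/\sqrt V$$
is non-decreasing on $Q$ and runs from $-1$ to $1$. Let $\chi(K)$ be its increment over $K$, and put $\tau(K)=\eta(K)+\chi(K)$. Then $\tau$ is additive, $\tau(Q)\le3$, and $\tau(K)$ is determined by queries at the endpoints of $K$ and $Q$.

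Starting from $Q$, bisect $K$ whenever $|K|\tau(K)^4>|Q|n^{-5}$. At depth $j$ below $Q$, at most $\min\{2^j,\,3n^{5/4}2^{-j/4}\}$ intervals are bisected. The sum over $j$ is $O(n)$. We obtain a partition of $Q$ into $O(n)$ intervals $K$ with
$$|K|\,\tau(K)^4\le|Q|\,n^{-5}.\tag{6}$$

*Residuals.* On such an interval $K=[a,b]$, define
$$\rho_K(z)=F(z)-D(\bar\phi_K)-D'(\bar\phi_K)\big(\phi(z)-\bar\phi_K\big)\frac{\gamma(z)}{\gamma(a)}.$$
The last term has integral zero, so
$$\int_KF=|K|D(\bar\phi_K)+\int_K\rho_K.\tag{7}$$
The mean value theorem and Lemma 2(i) give
$$|\rho_K|\le C\eta(K)\,|D'(\bar\phi_K)|\,|\phi-\bar\phi_K|.$$
The number $\bar\phi_K$ minimizes $\int_K(\phi-w)^2\,d\Gamma$ over $w$. Since $\gamma$ and $|D'|$ vary by bounded factors, it follows that
$$\int_K\rho_K^2\le C\eta(K)^2\int_K\big(F-F(c)\big)^2\qquad\text{for both }c=a\text{ and }c=b.$$
For $z\in K$, factoring a difference of squares gives
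$$F(a)-F(z)\le2\chi(K)\sqrt{V(u-F(z))},\qquad F(z)-F(b)\le2\chi(K)\sqrt{V(F(z)-l)}.$$
Hence $\int_K\rho_K^2\le C\tau(K)^4V\min\{\int_K(u-F),\int_K(F-l)\}$. By (6),
$$\Sigma:=\frac1{|Q|^2}\sum_K|K|\int_K\rho_K^2\le Cn^{-5}Vd_Q.$$

*Estimates.* For $p=4$, use $|Q|^{-1}\sum_K|K|D(\bar\phi_K)$. By (7) and the Cauchy–Schwarz inequality, its squared error is at most $O(n)\Sigma$.

For $p=5$, use the seed to choose independent uniform points $z_K\in K$, and add $|Q|^{-1}\sum_K|K|\rho_K(z_K)$. By (7), the result is unbiased, and its variance is at most $\Sigma$.

In both cases, project the estimate onto $[l,u]$. This cannot increase the error. ∎

## Appendix D: Proof of Theorem 1

*Part 1.* Inside a tame piece, define functions $\hat F^Q$ from the cells upward. On a cell, let $\hat F^Q=m_Q$. On a longer $Q$, join the functions of its two halves and apply $S_Q$.

By induction, $\hat F^Q$ is non-increasing, takes values in $[l_Q,u_Q]$, and has mean exactly $m_Q$. Indeed, the values on the two halves are separated by the value of $F$ at the midpoint. The joined function is therefore non-increasing, and its mean $m'_Q$ is sent to $m_Q$ by $S_Q$.

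On a tame piece $R$ we have $\hat F=\hat F^R$. On every other piece $R$, $\hat F$ is a constant in $[l_R,u_R]$. This proves Part 1.

*Part 2.* By Lemma 2(ii), finding the pieces and the numbers $m_R$ of all tame pieces takes $O(L^2+N)$ queries. This gives the integral of $\hat F$ over every piece.

Inside a tame piece, the mean of $\hat F$ on a dyadic $Q$ is obtained by applying the maps of its ancestors in that piece to $m_Q$. The interval $[c,\bar c]$ consists of whole pieces, siblings of intervals containing $c$, and part of one cell. So we need $m_Q$ only for intervals containing one of the given points, and for their siblings. The cost is
$$\sum_{j\le L}CM(j+1)\big(1+N2^{-j/6}\big)=O\big(M(L^2+N)\big)=O(MN).$$

*Part 3.* Pieces that are non-tame cells contribute zero. On the other pieces we may replace $\bar\phi$ by $\phi$ for an upper bound. This follows from Jensen's inequality on each cell, since $\Lambda$ is convex in its second argument.

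On the remaining non-tame pieces, which are negligible, $\Lambda(u_R,\phi)\le u_R\phi$. By (1), those with $\Gamma(b)\le\delta$ contribute at most $D(0)\bar c\,\delta$ in total. Those with $u_R\le\delta$ contribute at most $\bar c\,\delta$.

Now let $R=[a,b]$ be tame. Since the maps $S_Q$ are 1-Lipschitz,
$$|\hat F(c)-F(c)|\le V_{Q_k}+\sum_{j<k}\big|S_{Q_j}(F(c))-F(c)\big|.\tag{8}$$

Fix a dyadic $Q\subseteq R$ with halves $Q',Q''$, and put $e_Q=|m_Q-F_Q|+2|m'_Q-F_Q|$. The halves satisfy
$$V_{Q'},V_{Q''}\le V_Q,\qquad d_{Q'}+d_{Q''}\le2d_Q,\qquad n_{Q'}=n_{Q''}\ge n_Q/2.$$
Lemma 3 therefore gives $\mathbb E\,e_Q^2\le Cn_Q^{-p}V_Qd_Q$. If $d_Q=0$, then $S_Q$ is almost surely the identity.

Otherwise, suppose that $m_Q>m'_Q$. Then $S_Q(y)=y+\theta(u_Q-y)$, where $\theta\in(0,1]$ and $\theta(u_Q-m'_Q)=m_Q-m'_Q$. Hence $\theta(u_Q-F_Q)\le e_Q$, and
$$\int_Q\big(S_Q(F)-F\big)^2\le\theta^2V_Q|Q|(u_Q-F_Q)\le\frac{|Q|V_Qe_Q^2}{d_Q}.$$
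The case $m_Q<m'_Q$ is symmetric. Thus, in all cases,
$$\mathbb E\int_Q\big(S_Q(F)-F\big)^2\le C|Q|V_Q^2\,n_Q^{-p}.\tag{9}$$

At each depth below $R$ we have $\sum_QV_Q^2\le V_R^2$. Since $p\le5$, the sum of (9) at depth $j$ below $R$ is at most
$$C2^{-j/6}|R|V_R^2N^{-p}(|R|\omega_R)^{-p/6}.$$
The square roots of these bounds are summable in $j$. The squared integral of the first term in (8) is at most $\delta V_R^2$. Minkowski's inequality, which needs no independence between the estimates, now gives
$$\mathbb E\int_R(\hat F-F)^2\le CV_R^2\big(|R|N^{-p}(|R|\omega_R)^{-p/6}+\delta\big).$$

Both $\hat F$ and $F$ lie in $[l_R,u_R]$. By Lemmas 1 and 2(i), on $R$ we have
$$\Lambda(\hat F,\phi)\,\gamma\le\frac{C\gamma(a)}{|D'(\phi(a))|}(\hat F-F)^2,\qquad V_R\le Cr(a)|D'(\phi(a))|.$$
Since $\gamma r^2=s$, the contribution of $R$ is at most
$$C\big((|R|\omega_R)^{1-p/6}N^{-p}+\omega_R\delta\big)\le C\big((|R|\omega_R)^{1/6}N^{-p}+\delta\big).$$
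By Lemma 2(ii), the sum over $R$ is $O(N^{-p}+L^2\delta)=O(N^{-p})$. ∎

## Appendix E: Proof of Theorem 2

*Truthfulness.* Fix $\mathbf c_{-i}$ and any external seed. In all three versions this fixes the rule $\hat F_i$. The function $B_i$ is non-decreasing in $c_i$, so $f_i$ is non-increasing. The payment satisfies (2) with $P_i(\bar c,\mathbf c_{-i})=0$.

*Queries.* As a function of $c_i$, $B_i$ is constant on cells and has at most $I-1$ jumps. Once the other sources' cell averages are known, evaluating it costs two queries. By bisection over cells, locate its jumps and the two points where $\hat F_i-B_i$ crosses $f_{i,\max}$ and $0$. Between consecutive located points, $f_i$ is either constant or equal to $\hat F_i$ minus a constant. So $h_i$ is determined by $\int_z^{\bar c}\hat F_i$ at these points and at $c_i$.

After $j$ steps, all further probes of a bisection lie in one dyadic interval of depth $j$. Its probes therefore lie in at most $j+1$ such intervals. Theorem 1, Part 2, applies with $M=O(I)$ and gives $O(IN)$ queries per source.

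*A pointwise bound.* Fix the reports and seeds. Write $w_i=\bar\phi_i(c_i)$ and $y_i=\hat F_i(c_i)$, and label the sources in ranked order. Define
$$T(\mathbf f)=\sum_i\big(A(B_i+f_i)+w_if_i\big)-\sum_{i\ge2}A(B_i).$$
We have $f_1>0$ and $\sum_{j<i}f_j\le B_i$. For $i\ge2$, convexity of $A$ gives
$$A\Big(\sum_{j\le i}f_j\Big)-A\Big(\sum_{j<i}f_j\Big)\le A(B_i+f_i)-A(B_i).$$
Summing shows that $A(\sum_if_i)+\sum_iw_if_i\le T(\mathbf f)$.

Let $f_i^\circ=[D(w_i)-B_i]_0^{f_{i,\max}}$. This allocation uses a source only when all earlier sources are at their caps. Its total is at most $D(w_i)$ if $f_i^\circ>0$, and at least $D(w_i)$ if $f_i^\circ<f_{i,\max}$. These are the optimality conditions for $\zeta(\mathbf w)$, and so $T(\mathbf f^\circ)=\zeta(\mathbf w)$. Also,
$$T(\mathbf f)-T(\mathbf f^\circ)=\sum_i\int_{B_i+f_i^\circ}^{B_i+f_i}\big(w_i-W(t)\big)\,dt.$$
The limits of the $i$-th integral are the projections of $D(w_i)$ and $y_i$ onto $[B_i,B_i+f_{i,\max}]$. If they differ, they lie between $D(w_i)$ and $y_i$, in the same order. The integral is therefore at most $\Lambda(y_i,w_i)$, and
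$$A\Big(\sum_if_i\Big)+\sum_iw_if_i\le\zeta(\mathbf w)+\sum_i\Lambda(y_i,w_i).\tag{10}$$

*Expected cost.* Given $\mathbf c_{-i}$ and any external seed, $f_i$ is constant on cells. Hence $\mathbb E[\phi_if_i]=\mathbb E[\bar\phi_if_i]$. The seed of source $i$ is independent of $c_i$. So (3), (10), and Theorem 1 give
$$J\le\mathbb E\,\zeta(\bar\phi_1,\dots,\bar\phi_I)+CIN^{-p}.$$

It remains to compare the first term with $J^*$. We claim that, for every $w$,
$$\mathbb E(w-\bar\phi_i)_+\ge\mathbb E(w-\delta-\phi_i)_+.\tag{11}$$
By regularity and (1), the right side equals $(w-\delta-c)\Gamma_i(c)$ for some $c$. We may assume it is positive. Let $b$ be a cell endpoint in $[c,c+\delta]$. The left side is at least
$$\mathbb E\big[(w-\bar\phi_i)\mathbf 1\{c_i\le b\}\big]=(w-b)\Gamma_i(b)\ge(w-\delta-c)\Gamma_i(c),$$
which proves (11).

In each coordinate, $\zeta$ is concave, non-decreasing, and $f_{i,\max}$-Lipschitz. On a bounded interval, such a function is a constant minus a non-negative mixture of the functions $(w-\cdot)_+$. Using independence, we apply (11) one coordinate at a time and obtain
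$$\mathbb E\,\zeta(\bar\phi_1,\dots,\bar\phi_I)\le\mathbb E\,\zeta(\phi_1+\delta,\dots,\phi_I+\delta)\le J^*+\bar f\delta.$$
Since $\delta\le N^{-6}$, the theorem follows. ∎

## Appendix F: Proof of Theorem 3

*A base prior.* The truncated exponential prior with parameter $\mu$ has $r(c)=(e^{\mu(c-\underline c)}-1)/\mu$ and $\phi'\ge2$. Choose $\mu$ so large that $D(\phi)<f_{1,\max}$ on the closed upper half of $\mathcal C$.

Let $\psi$ be smooth, supported in the interior of that half, and small in the $C^2$ norm. Replacing $\Gamma$ by $\Gamma e^\psi$ replaces $1/r$ by $1/r+\psi'$. The result is again a smooth prior with positive density. It has $\phi'>1$, and $D(\phi)<f_{1,\max}$ on the upper half.

Put $\beta=r^2|D'(\phi)|$. Suppose that $\beta$ were constant on the upper half for both the exponential prior and a nonzero perturbation. The two constants would agree at $\bar c$. In both cases we would have $\phi^{-1}(w)=w-\sqrt{\beta/|D'(w)|}$, so the virtual costs would coincide. This is a contradiction.

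Hence one of these two priors, called $\Gamma_0$, has $\beta'\ne0$ throughout some closed interval $H$ of positive length inside the upper half. We write $\phi_0$ for its virtual cost and $F_0=D\circ\phi_0$.

*The hard family.* Split $H$ into $4N$ intervals $H_k=[a_k,a_k+t]$. Fix a nonzero smooth $\psi\ge0$ with compact support in $(0,1)$, and let $\psi_k(c)=\kappa t^2\psi((c-a_k)/t)$. For $\sigma\in\{0,1\}^{4N}$, give source 1 the prior
$$\Gamma_\sigma=\Gamma_0\exp\Big(\sum_k\sigma_k\psi_k\Big).$$
The exponent has $C^2$ norm $O(\kappa)$. For a small fixed $\kappa$, these priors are regular, their densities are bounded below uniformly, and their target rules satisfy $F_\sigma<f_{1,\max}$ on $H$. The answer to a query depends on at most one bit $\sigma_k$.

The derivative of $D(c+1/q)$ with respect to $q$, at $q=1/r$, is $\beta$. So on $H_k$,
$$F_\sigma=F_0+\sigma_kE_k,\qquad E_k=\beta\psi_k'+O(\kappa^2t^2).$$
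Integration by parts gives
$$z_k:=\int_{H_k}E_k=-\int_{H_k}\beta'\psi_k+O(\kappa^2t^3).$$
Fix $\kappa$ small enough. Then all $z_k$ have the same sign, and
$$|z_k|\ge t^3/C,\qquad\int_{H_k}E_k^2\ge t^3/C.\tag{12}$$

Give the other sources a fixed truncated exponential prior for which the event
$$\mathcal E=\{\phi_j(c_j)\ge\phi_0(\bar c)+1\text{ for all }j\ne1\}$$
has positive probability. For $I=1$, this is the sure event.

*From loss to integration error.* On $\mathcal E$, with $c_1\in H$, the optimum gives rate $F_\sigma(c_1)$ to source 1 and nothing to the others. Put $y=\sum_{j\ne1}f_j\in[0,\bar f]$. By Lemma 1, the integrand of (3) exceeds $\zeta$ by at least
$$\Lambda(f_1+y,\phi_1)+y\ge(f_1-F_\sigma)^2/C.$$
The excess is non-negative everywhere else. With $X=\int_Hf_1\,dc_1$, the Cauchy–Schwarz inequality gives
$$J-J^*\ge\frac1C\,\mathbb E\Big[\int_H(f_1-F_\sigma)^2\,dc_1\,\Big|\,\mathcal E\Big]\ge\frac1C\,\mathbb E\Big[\Big(X-\int_HF_\sigma\Big)^2\,\Big|\,\mathcal E\Big].\tag{13}$$
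Fix the seed and $\mathbf c_{-1}$. By (2), $X$ is the difference between the payoffs $P_1$ at the two ends of $H$. It is therefore determined by two runs, which together inspect at most $2N$ bits.

*Part 1.* Draw $\sigma$ uniformly. Condition on the seed, on $\mathbf c_{-1}$, and on the inspected bits. Then $X$ is fixed, and at least $2N$ bits remain independent and uniform. By (12), the conditional variance of $\int_HF_\sigma$ is $\Omega(Nt^6)=\Omega(N^{-5})$. By (13), the loss averaged over $\sigma$ is $\Omega(N^{-5})$.

*Part 2.* Here there is no seed and no other report. Make the two runs with $\sigma=0$, and let $\sigma'$ be the indicator of the uninspected bits. Both priors give the same $X$. By (12), their integrals $\int_HF_\sigma$ differ by $\Omega(Nt^3)=\Omega(N^{-2})$. By (13), one of them has loss $\Omega(N^{-4})$.

*Part 3.* Draw $\sigma$ uniformly. For a tabulated mechanism, the seed, $\mathbf c_{-1}$, and at most $N$ inspected bits fix the whole function $f_1(\cdot,\mathbf c_{-1})$. Each uninspected $H_k$ contributes at least $\frac14\int_{H_k}E_k^2$ to the conditional mean of $\int_H(f_1-F_\sigma)^2$. By (12) and (13), the average loss is $\Omega(Nt^3)=\Omega(N^{-2})$. ∎

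## Appendix G: Proof of Proposition 1

We may assume that $N$ is large. Choose $w>\bar c$ with $D(w)<f_{\max}$, and let $H=[a,\bar c]$ be the upper half of $\mathcal C$. Let $\Gamma_0(c)=(w-\bar c)/(w-c)$ on $H$, extended linearly to $\Gamma_0(\underline c)=0$. Its virtual cost equals $w$ on $H$ and $2c-\underline c\le\bar c$ below $H$. So $\Gamma_0$ is regular.

Place $2N$ tents $T_x(c)=\kappa(t-|c-x|)_+$ with disjoint supports in the middle third of $H$, where $t=\Theta(1/N)$. Put $\Gamma_x=\Gamma_0+T_x/(w-c)$. For a small fixed $\kappa$, the densities of these priors are bounded above and below uniformly. By (1),
$$\int_a^c(\phi_x-w)\,d\Gamma_x=-T_x(c)\qquad(c\in H).$$

Let $\tilde\phi$ equal $\phi_x$ below $H$, and equal the $\Gamma_x$-average of $\phi_x$ on each of $[a,x)$ and $[x,\bar c]$. These averages are $w-\Theta(t)$ and $w+\Theta(t)$, so $\tilde\phi$ is non-decreasing.

On $H$, the function $\int_a^c(w-\tilde\phi)\,d\Gamma_x$ is non-negative, equals $\kappa t$ at $x$, and has slope $O(\kappa t)$. It therefore lies above $T_x$ for small $t$. Hence
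$$Z(c)=\int_a^c(\phi_x-\tilde\phi)\,d\Gamma_x\ge0\quad(c\in H),\qquad Z(a)=Z(x)=Z(\bar c)=0.$$

The rate averaged over the seed is non-increasing. Integration by parts thus gives $\mathbb E[(\phi_x-\tilde\phi)f]\ge0$. Equality holds for the non-increasing rule $\min\{f_{\max},D(\tilde\phi)\}$, which is consequently optimal. Formula (3) remains valid after averaging over the seed. With Lemma 1, it yields
$$J-J^*\ge\frac1C\,\mathbb E\int_H\big(f-D(\tilde\phi)\big)^2\,dc.$$
The same bound holds for $\Gamma_0$, with $\tilde\phi=w$.

Fix a seed and a report in the last third of $H$. The run on $\Gamma_0$ misses at least $N$ tents, and it outputs the same $f$ on the corresponding priors $\Gamma_x$. For each of these priors,
$$(f-D(w))^2+(f-D(\tilde\phi))^2=\Omega(t^2).$$
Average over the tents, the seed, and the report. The loss on $\Gamma_0$ plus the mean loss on the priors $\Gamma_x$ is then $\Omega(N^{-2})$. ∎
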